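\documentclass[onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Optimal Recovery Threshold of Structured Incoherent Unit Norm Tight Frames}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sasmal, Jampana and Sastry obtain a union of $m^r$ sparse orthonormal bases in dimension $mk$ by embedding $k\times k$ unitary matrices along the graphs of polynomials of degree at most $r$. Coherence guarantees that Basis Pursuit (BP) recovers all signals with about $\frac{k}{2r}$ nonzero entries. We ask how many nonzero entries BP can recover when the embedded matrices are chosen as well as possible. For $r\to\infty$ with $r\log m\le k^{1/30}$, we show that the answer is $(\kappa+o(1))k$, where $\kappa=0.478\ldots$ in the real case and $\kappa=0.612\ldots$ in the complex case. In particular, the loss of a factor $r$ can be avoided, although neither coherence nor the restricted isometry constant can certify this. The optimum is attained by small random rotations of a single matrix. We also show that the Fourier and cosine matrices do lose the factor $r$, and that independent uniformly random matrices reach at most half of the optimum.
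\end{abstract}

\section{Introduction}
Let $\K$ be $\mathbb{R}$ or $\mathbb{C}$. A matrix $\Phi$ over $\K$ is a unit norm tight frame if its columns have length one and $\Phi\Phi^*$ is a multiple of the identity. Every union of orthonormal bases is such a frame. Two numbers describe its use in compressed sensing.
\begin{itemize}
\item The coherence $\mu_\Phi$ is the largest modulus of an inner product between two different columns.
\item The recovery threshold $s(\Phi)$ is the largest $s$ such that Basis Pursuit (BP) recovers every $s$-sparse vector $x$ from $\Phi x$.
\end{itemize}
The second number is the one of interest, but it is usually known only through the first.

In \cite{sjs}, Sasmal, Jampana and Sastry start from the polynomial binary matrices of DeVore \cite{devore} and replace the ones in each column by the rows of a $k\times k$ unitary matrix. This gives $m^r$ orthonormal bases of $\K^{mk}$, each of density at most $\frac1m$. The embedded matrix $U_P$ may vary with the basis $P$. To keep the coherence of order $r/k$, they suggest the discrete Fourier or cosine transform (DFT or DCT). The resulting guarantee is of order $k/r$, so it deteriorates as bases are added. The bound for unions of bases in \cite{gn} has the same order, as does the null space analysis of binary matrices in \cite{lv}.

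The closest earlier study of the true threshold is by Bryant, Colbourn, Horsley and \'O Cath\'ain \cite{bcho}. Following the construction of Steiner frames \cite{fmt}, they embed Hadamard matrices into designs in which two supports share one point, and they locate the threshold within a factor $4\sqrt2$. Their upper bound uses a null vector carried by two intersecting supports. Results for random supports, such as \cite{tropp,chen}, allow larger sparsities but do not determine $s(\Phi)$. As far as we know, the threshold of the frames in \cite{sjs} has not been optimized over the embedded matrices, and no guarantee of order larger than $k/r$ was known for them.

In this paper, we carry out this optimization. Let $Z$ be a standard Gaussian variable in $\K$, with $\E|Z|^2=1$. Define $\nu$, $\tau$ and $\kappa$ by
\begin{equation}\label{eq:kappa}
\nu=\E|Z|,\qquad \E\big[|Z|\,1_{|Z|>\tau}\big]=\frac{\nu}{2},\qquad \kappa=2\,\Prob(|Z|>\tau).
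\end{equation}
Over $\mathbb{R}$, $\tau^2=2\log 2$ and $\kappa=0.478\ldots$. Over $\mathbb{C}$, $\tau^2=1.18\ldots$ and $\kappa=0.612\ldots$. We prove that
\[
\max_{(U_P)}\ s(\Phi)=(\kappa+o(1))\,k\qquad\text{as } r\to\infty \text{ with } r\log m\le k^{1/30}.
\]
The lower bound holds for bounded $r$ as well, as $k\to\infty$.

The real number $\kappa/2=0.239\ldots$ is the fraction of errors corrected by $\ell_1$ decoding of a Gaussian code, found by Dwork, McSherry and Talwar \cite{dmt}. Our upper bound combines the two-support null vectors of \cite{bcho} with the change of density of Lewis \cite{lewis}. For the lower bound we use the net argument from the proof of Dvoretzky's theorem \cite{ms}, which also appears in \cite{dmt}, and localized Rademacher averages in the spirit of \cite{bbm}. The new step is to make the matrices $U_P$ nearly equal but not equal. Their closeness prevents one support from carrying much more than half of a null vector. Their differences prevent a null vector from having its large entries scattered over many supports.

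Section~\ref{sec:basic} describes the frames and the tools we need. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:cons} gives the construction that attains it. In Section~\ref{sec:compare}, we compare this construction with the more obvious choices of $U_P$.

\section{Basics of Sparse Recovery with Structured Frames}
\label{sec:basic}
Throughout, $c$ and $C$ are positive absolute constants whose values may change, and $C_\eta$ may depend on $\eta$. Logarithms are natural. Inner products are conjugate-linear in the first argument.

\subsection{Basis Pursuit}
BP recovers $x\in\K^M$ if $x$ is the unique minimizer of $\|z\|_1$ over $z\in\K^M$ with $\Phi z=\Phi x$. This holds for all $s$-sparse $x$ when $s<\frac12(1+1/\mu_\Phi)$ \cite{gn}. The exact criterion is the null space property. We write $h_S$ for the restriction of $h$ to $S$.

\begin{theorem}\cite[Ch.~4]{fr}\label{thm:nsp}
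We have $s(\Phi)\ge s$ if and only if $\|h_S\|_1<\frac12\|h\|_1$ for every nonzero $h\in\ker\Phi$ and every $S$ with $|S|\le s$.
\end{theorem}

The restricted isometry constant $\delta_s$ is the maximum of $\|\Phi_S^*\Phi_S-I\|$ over all submatrices $\Phi_S$ with at most $s$ columns. Recovery guarantees based on it require at least $\delta_s<1$.

\subsection{The frames}
Let $m=p_1\cdots p_t$ be a product of prime powers, and let $1\le r<k\le\min_i p_i$. Put $R=\mathbb{F}_{p_1}\times\cdots\times\mathbb{F}_{p_t}$, and fix $z_1,\dots,z_k\in R$ that are distinct in every factor. The rows of the frame are indexed by the \emph{points} of $\Omega=\{1,\dots,k\}\times R$. The set $\{i\}\times R$ is the $i$-th \emph{row-block}.

We identify a polynomial $b$ over $R$ of degree at most $r$ with the \emph{curve} $\{(i,b(z_i)):1\le i\le k\}$. Polynomials that differ only in their constant term form a \emph{class}. Interpolation in each factor gives the following properties.
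\begin{enumerate}
\item There are $m^r$ classes, and the $m$ curves of a class partition $\Omega$.
\item Two different curves share at most $r$ points.
\item Any $j\le r+1$ points in different row-blocks lie on exactly $m^{r+1-j}$ curves.
\end{enumerate}

Choose a $k\times k$ unitary matrix $U_P$ over $\K$ for each class $P$, and write $U_b=U_P$ for $b\in P$. Let $\Phi_b$ be the $mk\times k$ matrix whose row $(i,b(z_i))$ is row $i$ of $U_b$ and whose other rows vanish. The frame $\Phi$ is the concatenation of all the $\Phi_b$. It has $M=km^{r+1}$ columns, and each class contributes an orthonormal basis. For a prime power $m$ this is the construction in \cite[Sec.~IV]{sjs}. For composite $m$ we express the composition step through the product ring $R$, and we continue to let $U_P$ vary with $P$.

For $h\in\K^M$, let $h_b\in\K^k$ be the part of $h$ that multiplies $\Phi_b$. For $y\in\K^\Omega$, let $y|_b\in\K^k$ be the restriction of $y$ to $b$.

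\subsection{Standard estimates}
We use the following known facts.
\begin{enumerate}
\item[(F1)] Deleting the $q$ largest entries of a vector $v$ leaves a vector of Euclidean norm at most $\|v\|_1/\sqrt q$ \cite[Ch.~2]{fr}.
\item[(F2)] For $0<\epsilon\le1$, the unit sphere of $\K^q$ has an $\epsilon$-net with at most $(3/\epsilon)^{2q}$ elements. A $1$-Lipschitz function on the unit sphere of $\K^k$ differs from its mean by more than $t$ with probability at most $Ce^{-ckt^2}$ \cite{ms}.
\item[(F3)] Let $\xi$ be a vector of independent uniform signs. For a real vector $F$, $\Prob(|\langle\xi,F\rangle|>t\|F\|_2)\le2e^{-t^2/2}$. For real vectors $F_1,\dots,F_q$, $\E\max_j\langle\xi,F_j\rangle\le\sqrt{2\log q}\,\max_j\|F_j\|_2$ \cite[Ch.~7]{fr}.
\item[(F4)] Let $\mathcal K$ be a symmetric set of real vectors of Euclidean norm at most $\varrho$, and let $W=\sup_{F\in\mathcal K}\langle\xi,F\rangle$. Then $\Prob(W>2\E W+t\varrho)\le4e^{-t^2/8}$. This is Talagrand's inequality \cite[Thm.~4.7]{lt}, since a median of $W$ is at most $2\E W$.
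\end{enumerate}

\section{Recovery Limits for Arbitrary Embedded Matrices}
\label{sec:upper}
The curves $b=0$ and $b'=\prod_{i\le r}(X-z_i)$ share $r$ points. A vector $f\in\K^\Omega$ supported on these points can be expanded in the columns of either curve. Hence
\begin{equation}\label{eq:two}
h_b=\Phi_b^*f,\qquad h_{b'}=-\Phi_{b'}^*f,
\end{equation}
with all other parts zero, defines a null vector. These vectors form an $r$-dimensional space supported on $2k$ coordinates. In particular $s(\Phi)<k$. When $r$ is large, this space must contain a vector that is nearly as unevenly distributed as a Gaussian one.

\begin{theorem}\label{thm:upper}
For all $m,k,r$ as above and every choice of the matrices $U_P$,
\[
s(\Phi)\le(\kappa+Cr^{-1/3})\,k .
\]
\end{theorem}
\begin{proof}
Since $s(\Phi)<k$, we may assume that $r$ is large. Write the coordinates of \eqref{eq:two} as $\langle v_i,f\rangle$, where $f\in\K^r$, and omit those with $v_i=0$. There are at most $2k$ vectors $v_i$, and they span $\K^r$.

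We first make the change of density of \cite{lewis}. Let $A$ maximize $|\det A|$ subject to $\sum_i\|Av_i\|_2\le1$. Put $w_i=\|Av_i\|_2$ and $\zeta_i=Av_i/w_i$, so that $\sum_iw_i=1$. By homogeneity, $A$ maximizes $\log|\det A|-r\log\sum_i\|Av_i\|_2$. Differentiating along $(I+tH)A$ gives $\operatorname{tr}H=r\sum_iw_i\langle\zeta_i,H\zeta_i\rangle$ for every Hermitian $H$. Thus $\sum_iw_i\zeta_i\zeta_i^*=I/r$, and taking squared Frobenius norms gives
\begin{equation}\label{eq:lewis}
\sum_{i,j}w_iw_j|\langle\zeta_i,\zeta_j\rangle|^2=\frac1r .
\end{equation}

Take $f=A^*g$, where $g$ is a standard Gaussian vector in $\K^r$. The null vector $h$ then has coordinates $w_iZ_i$, where each $Z_i=\langle\zeta_i,g\rangle$ is distributed as $Z$. Let $\Delta=r^{-1/3}$ and $S=\{i:|Z_i|>\tau-\Delta\}$. Set $\chi(z)=|z|$ if $|z|>\tau-\Delta$ and $\chi(z)=-|z|$ otherwise. Then
\[
Y:=\|h_S\|_1-\|h_{S^c}\|_1=\sum_iw_i\chi(Z_i).
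\]
By \eqref{eq:kappa}, $\E Y\ge c\Delta$ and $\E|S|\le(\kappa+C\Delta)k$.

Since $\chi$ depends only on $|z|$, we may assume that $\langle\zeta_i,\zeta_j\rangle\ge0$ when computing a single covariance. Expand $\chi$ in Hermite polynomials on $\mathbb{R}$ or $\mathbb{R}^2$. The part of degree $l\ge1$ contributes $|\langle\zeta_i,\zeta_j\rangle|^l$ times its squared norm to the covariance. The part of degree one vanishes because $\chi$ is even, and $\E\chi(Z)^2=1$. Therefore
\[
\operatorname{Cov}(\chi(Z_i),\chi(Z_j))\le|\langle\zeta_i,\zeta_j\rangle|^2 .
\]
By \eqref{eq:lewis}, $\operatorname{Var}Y\le1/r$, so Chebyshev's inequality gives $\Prob(Y\le0)\le C/(r\Delta^2)=C\Delta$. Consequently some outcome has $Y>0$ and
\[
|S|\le\frac{\E|S|}{\Prob(Y>0)}\le(\kappa+C\Delta)k .
\]
Theorem~\ref{thm:nsp} completes the proof.
\end{proof}

\begin{remark}
The proof uses only two curves. The bound therefore remains valid if every curve has its own unitary matrix, with the rows placed in any order.
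\end{remark}

The usual certificates stop far below this limit.

\begin{theorem}\label{thm:rip}
If $r\ge16$, then for every choice of the $U_P$ we have $\mu_\Phi\ge\frac{r}{16k}$, and $\delta_s\ge1$ for all $s\ge16k/r$.
\end{theorem}
\begin{proof}
Let $T$ consist of $j=\lceil r/2\rceil$ points in different row-blocks. At least $m^j$ curves contain $T$. The rows of $U_b$ are unit vectors, so each such curve has a column $\phi$ with $\|\phi_T\|_2^2\ge j/k$. Assign $\phi_T/\|\phi_T\|_2$ to a nearest element of a $1$-net of size at most $9^j$. Some element $f$ of the net receives at least $(m/9)^j\ge m\ge k$ columns, since $m\ge17$ and $j\ge8$. Each of them satisfies $|\langle f,\phi_T\rangle|^2\ge j/(4k)\ge r/(8k)$.

Thus for each $s\le k$ there are $s$ columns with $\|\Phi_S\|^2\ge sr/(8k)$. Taking $s=\lceil16k/r\rceil$ gives the claim on $\delta_s$. Taking $s=k$ and using $\|\Phi_S\|^2\le1+k\mu_\Phi$ gives the claim on $\mu_\Phi$.
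\end{proof}

\section{Construction method for the optimal threshold}
\label{sec:cons}
In this section $k\to\infty$ and $L:=r\log m\le k^{1/30}$. All $o(1)$ terms are uniform in $m$, in $r$ and in the null vector under consideration. We set
\[
D=k^{1/20},\qquad\theta=k^{-1/18},\qquad n=\lceil\theta^{-4}\rceil .
\]
We shall use the relations
\begin{equation}\label{eq:par}
r\log k\le L,\qquad\log M\le3L,\qquad L^{3/2}\le D,\qquad D\theta=o(1),\qquad n^4D^2=o(k).
\end{equation}

\subsection{The embedded matrices}
We begin with one matrix whose sparse row combinations all have a Gaussian profile. Put $\ell=\lceil k/\log^2k\rceil$ and $x_+=\max(x,0)$. For $v\in\K^k$ define
\[
G(v)=\sup_{t\ge0}\Big|\frac1k\sum_{j=1}^k(\sqrt k|v_j|-t)_+-\E(|Z|-t)_+\Big| .
\]

\begin{lemma}\label{lem:U}
With probability $1-o(1)$, a Haar distributed unitary matrix $U$ over $\K$ has the following properties.
\begin{enumerate}
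\item Its entries have modulus at most $\alpha/2$, where $\alpha=C\sqrt{(\log k)/k}$.
\item $G(U^*f)=o(1)$, uniformly over all $\ell$-sparse unit vectors $f$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first property follows from (F2) and a union bound over the entries. The function $G$ is $1$-Lipschitz and is at most $1$ on the unit sphere. Write a uniform unit vector as $v=g/\|g\|_2$ with $g$ Gaussian. The law of large numbers gives $G(v)\to0$ in probability; the convergence is uniform in $t$ because the functions are monotone in $t$ and their limit is continuous and tends to zero. Hence $\E G(v)=o(1)$.

The $\ell$-sparse unit vectors have a $(1/k)$-net of size at most $k^\ell(3k)^{2\ell}\le e^{Ck/\log k}$. For each $f$ in the net, $U^*f$ is uniform on the sphere. Apply (F2) with $t=(\log k)^{-1/4}$, take a union bound, and extend from the net by the Lipschitz property.
\end{proof}

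Fix such a matrix $U$, with columns $u_1,\dots,u_k$. For $1\le i\le\lfloor k/2\rfloor$ let $J^{(i)}=e_{2i}e_{2i-1}^T-e_{2i-1}e_{2i}^T$. Choose independent uniform signs $\xi_{P,i}$ and put
\begin{equation}\label{eq:UP}
J_P=\sum_i\xi_{P,i}J^{(i)},\qquad
U_P=e^{\theta J_P}U=\big(I+\sin\theta\,J_P+(1-\cos\theta)J_P^2\big)U .
\end{equation}
Thus $U_P$ is obtained by rotating consecutive pairs of rows of $U$ through the angles $\pm\theta$. We write $J_b=J_P$ for $b\in P$. The construction has the following properties.
\begin{enumerate}
\item The entries of $U_P$ have modulus at most $\alpha$. Hence $\mu_\Phi\le r\alpha^2\le C\frac{r\log k}{k}$.
\item $J_P^*=-J_P$. Moreover $J_P^2=-I$ for even $k$, and $J_P^2=-I+e_ke_k^T$ for odd $k$.
\item The frame is specified by $U$ and by $\lfloor k/2\rfloor$ bits for each basis.
\end{enumerate}

\subsection{Structure of the null vectors}
In the rest of this section $h$ denotes a null vector of $\Phi$ with $\|h\|_1=1$. We put
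\[
a_b=\|h_b\|_1,\qquad\beta_b=\sqrt k\,\|h_b\|_2 .
\]
We call $a_b$ the \emph{mass} of $b$. The mass of a class is the sum of the masses of its curves. The first lemma shows that $h$ has a Gaussian profile on each curve, up to a small error.

\begin{lemma}\label{lem:profile}
For every choice of signs, every $h$, every curve $b$ and every $t\ge0$,
\begin{equation}\label{eq:profile}
\Big|\sum_{j=1}^k\Big(|h_{b,j}|-\frac tk\Big)_+-\E(\beta_b|Z|-t)_+\Big|\le o(1)\,\beta_b+\frac{CD}{\sqrt k}.
\end{equation}
In particular, $\beta_b\le2a_b+CD/\sqrt k$ and $\beta_b=a_b/\nu+o(1)$.
\end{lemma}
\begin{proof}
Restricting $\Phi h=0$ to $b$ gives $U_bh_b=-\sum_{b'\ne b}(\Phi_{b'}h_{b'})|_b$. The term indexed by $b'$ has at most $r$ nonzero entries, each of modulus at most $\alpha a_{b'}$. Thus $\|U_bh_b\|_1\le r\alpha$. Undoing the plane rotations gives
\begin{equation}\label{eq:l1}
\|Uh_b\|_1\le2r\alpha .
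\end{equation}
Let $f$ consist of the $\ell$ largest entries of $Uh_b$. By (F1) and \eqref{eq:par},
\[
\|h_b-U^*f\|_2\le2r\alpha/\sqrt\ell\le CD/k .
\]
By Lemma~\ref{lem:U} and rescaling, \eqref{eq:profile} holds without its last term when $h_b$ is replaced by $U^*f$ and $\beta_b$ by $\sqrt k\|f\|_2$. This replacement changes the sum, the expectation and $\beta_b$ by at most $CD/\sqrt k$ each. This proves \eqref{eq:profile}. The last two claims follow by taking $t=0$, since $\nu>\frac12$ and $a_b\le1$.
\end{proof}

The next lemma uses the fact that the angle $\theta$ is small.

\begin{lemma}\label{lem:half}
Fix $0<\eta<1$. With probability $1-o(1)$, we have $a_b\le\frac12+2\eta$ for every $h$ and every curve $b$.
\end{lemma}
\begin{proof}
Consider the ball $\{v\in\K^k:\|v\|_1\le2r\alpha\}$. Keep the $q=\lceil16r^2\alpha^2k/\eta^2\rceil\le C_\eta r^2\log k$ largest entries of $v$ and round them to a grid of mesh $k^{-2}$. By (F1), this produces a set $\mathcal N$ that approximates the ball within Euclidean distance $\eta/\sqrt k$. Its size satisfies $\log|\mathcal N|\le Cq\log k\le C_\eta L^2$.

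For $f\in\mathcal N$, choose $\sigma_f\in\K^k$ with entries of modulus one and $\langle\sigma_f,U^*f\rangle=\|U^*f\|_1$. Put $y_f=U\sigma_f$, so that $\|y_f\|_2=\sqrt k$. These vectors do not depend on the signs $\xi$. By \eqref{eq:UP},
\[
U_P^*y_f-\sigma_f=-\sin\theta\,U^*J_Py_f+(1-\cos\theta)\,U^*J_P^2y_f .
\]
The last term has entries of modulus at most $\theta^2(1+\alpha\sqrt k)=o(1)$. The $j$-th entry of $U^*J_Py_f$ is $\sum_i\xi_{P,i}\langle u_j,J^{(i)}y_f\rangle$, and the squared moduli of its coefficients sum to at most $2\alpha^2k\le C\log k$. Apply (F3) to the real and imaginary parts, and take a union bound over $f$, $P$ and $j$. With probability $1-o(1)$, all these entries have modulus at most $C_\eta L\sqrt{\log k}\le C_\eta D$. Since $D\theta=o(1)$, on this event
\begin{equation}\label{eq:cert}
\max_{f,P}\|U_P^*y_f-\sigma_f\|_\infty=o(1).
\end{equation}

Now take any $h$ and $b$. By \eqref{eq:l1}, some $f\in\mathcal N$ has $\|h_b-U^*f\|_1\le\eta$, and so $\re\langle\sigma_f,h_b\rangle\ge a_b-2\eta$. Summing the equations $\Phi h=0$ within each row-block gives $\sum_{b'}U_{b'}h_{b'}=0$. Pairing this identity with $y_f$ and using \eqref{eq:cert}, we obtain
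\[
0=\sum_{b'}\re\langle U_{b'}^*y_f,h_{b'}\rangle\ge(a_b-2\eta)-(1-a_b)-o(1).
\]
Hence $a_b\le\frac12+\eta+o(1)$.
\end{proof}

The third lemma uses the fact that $\theta$ is not too small.

\begin{lemma}\label{lem:local}
With probability $1-o(1)$, for every $h$ there is a set $\mathcal B$ of at most $3n^4$ curves such that $\sum_{b\notin\mathcal B}\beta_b^2=o(1)$.
\end{lemma}
\begin{proof}
\emph{Step 1: A family of tests.} Let $\Gamma=\{\pm1,\pm\mathrm{i}\}\cap\K$. A \emph{test} consists of a set $B$ of $n$ curves, together with an index $j_b\le k$ and a scalar $\omega_b\in\Gamma$ for each $b\in B$. There are at most $(4M)^n$ tests.

Fix a test, and let $\mathcal P$ be the set of classes that meet $B$. For $y\in\K^\Omega$ define the real array
\[
F(y)_{P,i}=\frac1n\sum_{b\in B\cap P}\re\langle\omega_bJ^{(i)}u_{j_b},\,y|_b\rangle,\qquad P\in\mathcal P,\quad1\le i\le\lfloor k/2\rfloor .
\]
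The map $F$ is real-linear. With $\xi$ restricted to the classes in $\mathcal P$,
\begin{equation}\label{eq:pair}
\langle\xi,F(y)\rangle=\frac1n\sum_{b\in B}\re\langle\omega_bJ_bu_{j_b},\,y|_b\rangle .
\end{equation}
The vector $J^{(i)}u_j$ is supported on $\{2i-1,2i\}$ and has entries of modulus at most $\alpha$. Hence
\begin{equation}\label{eq:F}
\|F(y)\|_1\le\frac\alpha n\sum_{b\in B}\big\|y|_b\big\|_1,\qquad
\|F(y)\|_\infty\le2\alpha\max_{b\in B}\big\|y|_b\big\|_\infty .
\end{equation}

Let $\mathcal A$ be the set of columns of $\Phi$ from classes outside $\mathcal P$. Take $\phi\in\mathcal A$ and $|\omega|=1$. The support of $\phi$ meets each $b\in B$ in at most $r$ points, so $\|F(\omega\phi)\|_1\le r\alpha^2$. Also, $\phi$ has at most two nonzero entries in the row-blocks $2i-1$ and $2i$, and each lies on only one curve of a given class. Hence $\|F(\omega\phi)\|_\infty\le2\alpha^2/n$. It follows that
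\begin{equation}\label{eq:atom}
\|F(\omega\phi)\|_2^2\le2r\alpha^4/n .
\end{equation}

\emph{Step 2: A bound valid for all tests.} Condition on the signs of the classes outside $\mathcal P$. This fixes the symmetric sets
\[
\mathcal K=\Big\{F\Big(\sum_{\phi\in\mathcal A}x_\phi\phi\Big):\|x\|_1\le1\Big\},\qquad
\mathcal K_0=\{F\in\mathcal K:\|F\|_\infty\le2\alpha^2/n^2\}.
\]
Let $W=\sup_{F\in\mathcal K_0}\langle\xi,F\rangle$. The set $\mathcal K$ lies in $\sqrt2$ times the convex hull of the at most $4M$ arrays $F(\omega\phi)$ with $\omega\in\Gamma$ and $\phi\in\mathcal A$. By (F3) and \eqref{eq:atom},
\[
\E W\le C\alpha^2\sqrt{(r\log M)/n}.
\]
Every $F\in\mathcal K_0$ satisfies the stronger bound $\|F\|_2^2\le\|F\|_1\|F\|_\infty\le2r\alpha^4/n^2$. We may therefore apply (F4) with $t=C\sqrt{n\log M}$, chosen so that the failure probability is at most $(4M)^{-2n}$. By a union bound and \eqref{eq:par}, with probability $1-o(1)$ every test satisfies
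\begin{equation}\label{eq:W}
W\le C\alpha^2\sqrt{(r\log M)/n}\le CD\theta^2/k .
\end{equation}
We work on this event from now on.

\emph{Step 3: Testing a null vector.} Given $h$, put $q_b=(J_bU)^*U_bh_b\in\K^k$. Call a set $B$ of $n$ curves \emph{light} if one of the following holds:
\begin{enumerate}
\item[(a)] all curves of $B$ lie in one class, and each has mass at most $n^{-2}$;
\item[(b)] every class that meets $B$ has mass at most $n^{-3}$.
\end{enumerate}
Let $B$ be light. Complete it to a test by choosing $j_b$ and $\omega_b$ with
\[
\re\langle\omega_bJ_bu_{j_b},U_bh_b\rangle\ge\tfrac12\|q_b\|_\infty .
\]
Let $h'$ be the part of $h$ on the classes in $\mathcal P$, and put $y=\Phi h'$. Since $h$ is a null vector, $y=-\Phi(h-h')$, so $F(y)\in\mathcal K$.

For $b\in B$ write $y|_b=U_bh_b+d_b$, where $d_b$ comes from the other curves of the classes in $\mathcal P$. In case (a) we have $d_b=0$, because the curves of a class are disjoint. In case (b) we have $\|h'\|_1\le n^{-2}$. In both cases,
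\[
\big\|y|_b\big\|_\infty\le\alpha n^{-2},\qquad\|d_b\|_1\le r\alpha n^{-2}.
\]
By \eqref{eq:F}, $F(y)\in\mathcal K_0$. Then \eqref{eq:pair} and \eqref{eq:W} give
\begin{equation}\label{eq:avg}
\frac1n\sum_{b\in B}\|q_b\|_\infty\le2W+2r\alpha^2n^{-2}\le\frac\gamma k,\qquad\text{where }\gamma=CD\theta^2 .
\end{equation}

\emph{Step 4: Counting the exceptions.} Call $b$ \emph{bad} if $\|q_b\|_\infty>\gamma/k$. By \eqref{eq:avg}, no light set consists entirely of bad curves. At most $n^3$ classes have mass above $n^{-3}$. By (a), each of them has fewer than $n$ bad curves of mass at most $n^{-2}$. By (b), all the other classes together have fewer than $n$ bad curves. Let $\mathcal B$ consist of the bad curves and the curves of mass above $n^{-2}$. Then $|\mathcal B|\le n^4+n+n^2\le3n^4$.

Since $J_b^*=-J_b$, we have $\re\langle J_bv,v\rangle=\re\langle J_bv,J_b^2v\rangle=0$ for every $v$. For $b\notin\mathcal B$, \eqref{eq:UP} therefore gives
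\[
\sin\theta\,\|J_bUh_b\|_2^2=\re\langle J_bUh_b,U_bh_b\rangle=\re\langle h_b,q_b\rangle\le\gamma a_b/k .
\]
Moreover $\|h_b\|_2^2\le\|J_bUh_b\|_2^2+\alpha^2a_b^2$, where the last term accounts for the unpaired row when $k$ is odd. Summing over $b\notin\mathcal B$,
\[
\sum_{b\notin\mathcal B}\beta_b^2\le\frac{\gamma}{\sin\theta}+\frac{k\alpha^2}{n^2}\le CD\theta+o(1)=o(1).\qedhere
\]
\end{proof}

\subsection{The recovery threshold}
The three lemmas show that no null vector is appreciably worse than two Gaussian vectors of equal mass.

\begin{theorem}\label{thm:lower}
Fix $0<\epsilon<\kappa$, and let $k\to\infty$ with $r\log m\le k^{1/30}$. With probability $1-o(1)$, the frame defined by \eqref{eq:UP} satisfies
\[
\|h_S\|_1\le\Big(\frac12-\frac\epsilon4\Big)\|h\|_1\qquad\text{for all }h\in\ker\Phi\text{ and all }|S|\le(\kappa-\epsilon)k .
\]
In particular, BP recovers every signal with at most $(\kappa-\epsilon)k$ nonzero entries.
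\end{theorem}
\begin{proof}
Fix a small $\eta>0$ and work on the events of Lemmas~\ref{lem:half} and~\ref{lem:local}. Normalize $\|h\|_1=1$. Let $\mathcal H=\{b:a_b>\eta\}$, so that $|\mathcal H|\le1/\eta$.

By Lemmas~\ref{lem:profile} and~\ref{lem:local} and by \eqref{eq:par},
\[
\sum_{b\notin\mathcal H}\beta_b^2\le o(1)+\sum_{b\in\mathcal B\setminus\mathcal H}\Big(8a_b^2+\frac{CD^2}{k}\Big)\le8\eta+o(1).
\]
Since $|S|\le k$, the Cauchy--Schwarz inequality shows that the curves outside $\mathcal H$ contribute at most $\sqrt{8\eta}+o(1)$ to $\|h_S\|_1$.

Put $t=\tau/(2\nu)$ and $\varphi(a)=\E(a|Z|/\nu-t)_+$. Use the inequality $|x|\le t/k+(|x|-t/k)_+$ and Lemma~\ref{lem:profile}. The curves in $\mathcal H$ then contribute at most
\[
\frac{t|S|}{k}+\sum_{b\in\mathcal H}\varphi(a_b)+o(1).
\]
The function $\varphi$ is convex and $1$-Lipschitz, and $\varphi(0)=0$. Hence $\varphi(a)\le2a\varphi(\frac12)+(a-\frac12)_+$ for $a\ge0$. At most one curve has mass above $\frac12$, so Lemma~\ref{lem:half} gives $\sum_{b\in\mathcal H}\varphi(a_b)\le2\varphi(\frac12)+2\eta$. By \eqref{eq:kappa},
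\[
2\varphi\big(\tfrac12\big)=\frac{\E(|Z|-\tau)_+}{\nu}=\frac12-\kappa t .
\]
Altogether,
\[
\|h_S\|_1\le\frac12-\epsilon t+2\eta+\sqrt{8\eta}+o(1).
\]
Since $\tau>1>\nu$, we have $t>\frac12$. Choosing $\eta$ small in terms of $\epsilon$ proves the inequality, and Theorem~\ref{thm:nsp} gives recovery.
\end{proof}

Together with Theorem~\ref{thm:upper}, this answers our question.

\begin{corollary}
If $r\to\infty$ and $r\log m\le k^{1/30}$, then $\frac1k\max_{(U_P)}s(\Phi)\to\kappa$.
\end{corollary}

\begin{remark}
In the real case, the condition $r\to\infty$ cannot be dropped from the corollary. For $r=1$, a normalized Hadamard matrix gives coherence $1/k$, and hence $s(\Phi)\ge\lfloor k/2\rfloor$.
\end{remark}

\section{Comparison with other embeddings}
\label{sec:compare}
We now show that three simpler choices of the matrices $U_P$ fall short of the optimum.

\subsection{Equal matrices}
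\begin{theorem}
Suppose that $U_P=U$ for all $P$.
\begin{enumerate}
\item If $U$ is the DFT matrix or the DCT matrix of \cite{sjs}, then $\lfloor\frac{k}{4r}\rfloor\le s(\Phi)\le C\frac kr$.
\item If $m=k$ and $r$ are powers of the same prime and $R=\mathbb{F}_m$, then $s(\Phi)<\frac kr$ for every $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) The lower bound follows from $\mu_\Phi\le2r/k$. For the upper bound, let $l=\lceil r/2\rceil$ and consider the Fej\'er kernel
\[
T(x)=\frac{\sin^2(lx/2)}{l^2\sin^2(x/2)},
\]
an even trigonometric polynomial of degree $l-1$. The first $r$ rows of $U$ sample the exponentials or cosines of frequencies $0,\dots,r-1$ at nodes $x_0,\dots,x_{k-1}$. The nodes are $2\pi j/k$, reduced to $(-\pi,\pi]$, for the DFT and $\pi(j+\frac12)/k$ for the DCT. Since $2l-1\le r$, we can choose $f$ in \eqref{eq:two} so that the entries of both $h_b$ and $h_{b'}$ have moduli $T(x_j)$.

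We have $T(x)\ge4/\pi^2$ for $|x|\le\pi/l$, so $\|h\|_1\ge ck/l$. We also have $T(x)\le\pi^2/(lx)^2$ for $|x|\le\pi$. So for $A\ge1$ the nodes with $|x_j|>A/l$ contribute at most $Ck/(Al)$. For a large constant $A$, more than half of $\|h\|_1$ therefore lies on the remaining $O(k/r)$ coordinates.

2) Let $V$ be an additive subgroup of $\mathbb{F}_m$ of order $r$. The polynomial $Q(X)=\prod_{v\in V}(X-v)$ is additive, and its image $V'$ is a subgroup of order $k/r$. The curves $Q+w$ with $w\in V'$ partition $\{1,\dots,k\}\times V'$, and so do the constant curves $w\in V'$. The first columns of the curves in these two families have the same sum. Thus two different $(k/r)$-sparse signals give the same measurements.
\end{proof}

\subsection{Independent random matrices}
\begin{theorem}
Fix $\epsilon>0$. If $r\ge2$ and the $U_P$ are independent and Haar distributed, then $s(\Phi)\le(\frac\kappa2+\epsilon)k$ with probability tending to one as $k\to\infty$.
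\end{theorem}
\begin{proof}
We may assume that $\epsilon<\frac12$. Fix a point $p$ in the first row-block. The $m^r$ curves through $p$ lie in different classes. For each of them, let $j$ maximize $|U_b(1,j)|$ and put $v_b=e_j/U_b(1,j)$. The quantity $k|U_b(1,j)|^2$ is at least $1$ and tends to infinity in probability. Hence $\E\|v_b\|_1^2=\E\|v_b\|_2^2=o(k)$. Write
\[
m^{-r}\sum_{b\ni p}\Phi_bv_b=e_p+w .
\]
Changing the sign of rows $2,\dots,k$ of $U_b$ preserves its law. So $w$ is an average of $m^r$ independent centered vectors, and $\E\|w\|_2^2=o(k)/m^r$. The coefficients of $w$ in one of the bases have $\ell_1$ norm at most $\sqrt{mk}\,\|w\|_2$, and $mk\le m^r$. Therefore, with probability tending to one, $e_p=\Phi x'$ for some $x'$ with $\|x'\|_1=o(\sqrt k)$.

On the other hand, $e_p=\Phi x$, where $x$ is supported on a fixed curve $b\ni p$ and $x_b=U_b^*e_1$ is a uniform unit vector. Let $S$ index the $\lfloor(\frac\kappa2+\epsilon)k\rfloor$ largest entries of $x$. By \eqref{eq:kappa} and the law of large numbers, $(\|x_S\|_1-\|x_{S^c}\|_1)/\sqrt k$ converges in probability to a positive constant. The vector $x'-x_{S^c}$ then has the same measurements as $x_S$ and a smaller $\ell_1$ norm.
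\end{proof}

\section{Conclusion}
We have determined the best asymptotic BP threshold of the polynomial unions of orthonormal bases, for growing degree in the range $r\log m\le k^{1/30}$. It is $0.478\ldots k$ over the reals and $0.612\ldots k$ over the complex numbers. This exceeds the threshold of the Fourier and cosine embeddings by a factor of order $r$, at the same size and density. The construction is random and its analysis is asymptotic. We have not optimized the exponent $\frac1{30}$, and we make no claim about small sizes or greedy algorithms. The best constant for a fixed degree, and an explicit choice of matrices attaining $\kappa$, remain open.

\begin{thebibliography}{99}
\bibitem{sjs} P. Sasmal, P. Jampana and C. S. Sastry, ``Construction of structured incoherent unit norm tight frames,'' arXiv:1707.00261, 2017. See also their ``Construction of highly redundant incoherent unit norm tight frames as a union of orthonormal bases,'' \emph{J. Complexity}, vol. 54, 2019.
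\bibitem{devore} R. A. DeVore, ``Deterministic constructions of compressed sensing matrices,'' \emph{J. Complexity}, vol. 23, 2007.
\bibitem{gn} R. Gribonval and M. Nielsen, ``Sparse representations in unions of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.
\bibitem{lv} M. Lotfi and M. Vidyasagar, ``Compressed sensing using binary matrices of nearly optimal dimensions,'' \emph{IEEE Trans. Signal Process.}, vol. 68, 2020.
\bibitem{bcho} D. Bryant, C. J. Colbourn, D. Horsley and P. \'O Cath\'ain, ``Compressed sensing with combinatorial designs: theory and simulations,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, 2017; arXiv:1503.07424.
\bibitem{fmt} M. Fickus, D. G. Mixon and J. C. Tremain, ``Steiner equiangular tight frames,'' \emph{Linear Algebra Appl.}, vol. 436, 2012.
\bibitem{tropp} J. A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol. 25, 2008.
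\bibitem{chen} Z. Chen, Y. Zhang, Y. Ji, Z. Dong and W. Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.
\bibitem{dmt} C. Dwork, F. McSherry and K. Talwar, ``The price of privacy and the limits of LP decoding,'' in \emph{Proc. 39th ACM Symp. Theory of Computing}, 2007.
\bibitem{lewis} D. R. Lewis, ``Finite dimensional subspaces of $L_p$,'' \emph{Studia Math.}, vol. 63, 1978.
\bibitem{ms} V. D. Milman and G. Schechtman, \emph{Asymptotic Theory of Finite Dimensional Normed Spaces}. Springer, 1986.
\bibitem{bbm} P. L. Bartlett, O. Bousquet and S. Mendelson, ``Local Rademacher complexities,'' \emph{Ann. Statist.}, vol. 33, 2005.
\bibitem{fr} S. Foucart and H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{lt} M. Ledoux and M. Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\end{thebibliography}

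\end{document}
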